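\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\est}{\widehat{\nabla}}
\newcommand{\propel}{\textsc{Propel}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Cyclic Proof of the Regret Bound for\\ Imitation-Projected Programmatic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main guarantee for \propel, the programmatic reinforcement learning method of Verma, Le, Yue and Chaudhuri. The guarantee bounds the expected regret of mirror descent with biased, noisy gradients and inexact projections. We give a simpler proof by closing the sequence of policies into a cycle through the optimal policy. Three first-order inequalities are added around this cycle, and everything involving the regularizer cancels except the projection errors. The initial condition becomes one of those errors. The proof needs no Bregman identity, no Pythagorean theorem and no boundary estimates. It gives the explicit form of the theorem under the original assumptions, with one constant halved.
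\end{abstract}

\section{Introduction}

Programmatic reinforcement learning searches for policies that can be written as short programs. Since programs may have no useful gradients, \propel~\cite{propel} takes a gradient step in a larger policy space and returns to the space of programs by imitation learning. Both operations are inexact. The main theorem of Verma et al.~\cite[Section~4.1 and Appendix~A.2]{propel} shows that the resulting errors do not build up in the average regret.

The existing analyses of inexact mirror descent that we know \cite{propel,choi,hidden} track a Bregman divergence from the comparator. They use one identity to follow it through an update and a further argument to carry it across the inexact step, and they treat the two ends of the run separately.

In this paper, we remove these steps using three observations. First, the run can be \emph{closed into a cycle}: we pretend that the exact step from the last policy lands on the optimal policy $\pi^*$, and that the first policy is an inexact copy of $\pi^*$. The only property of an exact step that we use holds trivially for this pretended one. Second, with the origin at $\pi^*$, the tangent inequalities of the regularizer cancel directly against the optimality conditions of the projections. Third, the bias can be paired with the exact projection, so that it is never squared. This gives the following:
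\begin{itemize}[leftmargin=*]
\item We prove the theorem for every regularizer it allows, in any dimension, with its explicit constants or better. The complete proof, in Appendix~\ref{app:proof}, uses no auxiliary lemma.
\item We avoid a second-moment estimate in the original proof that can fail for biased gradients.
\item We check on two examples that the coefficients of the three terms that persist as $T\to\infty$ cannot be lowered.
\end{itemize}

\section{Problem Statement}
\label{sec:problem}

We work in the setting of \cite[Appendix~A.2]{propel}. Policies are points of a real inner product space $\HH$, possibly of infinite dimension, with induced norm $\norm{\cdot}$. This norm equals its dual norm. The programmatic policies form a convex set $\Pi\subset\HH$ of diameter $D$. The cost $J:\HH\to\mathbb{R}$ is convex and $L_J$-Lipschitz, and $\nabla J(\pi)$ denotes its gradient, or a chosen subgradient, at $\pi$. Let $\pi^*$ minimize $J$ over $\Pi$. The quantity to be bounded is
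\[
\mathrm{Reg}_T=\frac1T\sum_{t=1}^T J(\pi_t)-J(\pi^*),
\]
where $\pi_1,\dots,\pi_T$ are the policies that the learner produces.

\section{Learning Algorithm}
\label{sec:algorithm}

Fix a learning rate $\eta>0$ and a regularizer $R:\HH\to\mathbb{R}$ that is $\alpha$-strongly convex and has an $L_R$-Lipschitz gradient. Verma et al.\ analyze \propel{} as the following scheme. Starting from $\pi_0\in\Pi$, for $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw an estimate $\est_t$ of $\nabla J(\pi_t)$.
\item \textsc{Update}: let $h_{t+1}$ satisfy $\nabla R(h_{t+1})=\nabla R(\pi_t)-\eta\est_t$.
\item \textsc{Project}: output $\pi_{t+1}\in\Pi$ near the Bregman projection $p_t$ of $h_{t+1}$ onto $\Pi$.
\end{enumerate}
By definition, $p_t$ minimizes $R(\pi)-R(h_{t+1})-\inner{\nabla R(h_{t+1}),\pi-h_{t+1}}$ over $\Pi$. Dropping the terms that do not depend on $\pi$,
\begin{equation}
\label{eq:step}
p_t=\argmin_{\pi\in\Pi}\ \Big\{R(\pi)-\inner{\nabla R(\pi_t)-\eta\est_t,\pi}\Big\}.
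\end{equation}
As in \cite{propel}, where $p_t$ is called $\pi^*_{t+1}$, the existence of these points is part of the model.

\medskip\noindent\textbf{Error Model.} In each round the bias, variance and projection error satisfy
\begin{equation}
\label{eq:errors}
\norm{\E[\est_t\mid\pi_t]-\nabla J(\pi_t)}\le\beta,\qquad
\E\norm{\est_t-\E[\est_t\mid\pi_t]}^2\le\sigma^2,\qquad
\norm{\pi_{t+1}-p_t}\le\epsilon,
\end{equation}
the first and last almost surely. The policy gradient and program synthesis subroutines enter the theorem only through these three numbers.

\section{Theoretical Analysis}
\label{sec:theory}

We state the theorem in Section~\ref{sec:bound} and compare the proofs in Section~\ref{sec:compare}. Appendix~\ref{app:proof} gives the version for an arbitrary learning rate, together with its proof.

\subsection{Expected Regret by Summing around a Cycle}
\label{sec:bound}

\begin{thm}[Expected regret; Verma et al.~\cite{propel}]
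\label{thm:main}
In the setting of Sections~\ref{sec:problem} and~\ref{sec:algorithm}, let $\sigma>0$ and $\eta=\frac1\sigma\sqrt{\frac1T+\epsilon}$. Then
\[
\E[\mathrm{Reg}_T]\le C\sigma\sqrt{\frac1T+\epsilon}+D\beta,
\qquad\text{where}\quad
C=L_RD\max\{D,1\}+\frac{1+L_J^2/\sigma^2}{2\alpha}.
\]
\end{thm}

This is the bound $O(\sigma\sqrt{1/T+\epsilon}+\beta)$ of \cite{propel} with its constants displayed. The dependence on $L_J/\sigma$ is also present in their explicit bound, and Section~\ref{sec:examples} shows that it is unavoidable.

The proof sums inequalities around the cycle
\[
\pi_1\to p_1\rightsquigarrow\pi_2\to p_2\rightsquigarrow\cdots\rightsquigarrow\pi_T\to\pi^*\rightsquigarrow\pi_1,
\]
in which straight arrows are treated as exact steps and wavy arrows as projection errors. A wavy arrow adds at most $L_RD/\eta$ times its length to the total regret. The last one has length at most $D$ and the others at most $\epsilon$. Their average length is thus at most $D/T+\epsilon$, which explains why $1/T$ and $\epsilon$ appear together in the theorem.

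\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

The shortest proof we can assemble from the literature takes the textbook one-step inequality for mirror descent \cite{beck,orabona} and inserts the projection estimate of \cite{propel}. Table~\ref{tab:compare} lists what that route, the original proof and ours require. All three are elementary and share the ingredients of the first row. The quantity that cancels around our cycle, $\inner{\nabla R(\pi),\pi-\pi^*}-R(\pi)$, is the usual Bregman potential up to a constant. The saving is that we need no identities for it and no estimates of its initial and final values.

\begin{table}[h]
\centering
\caption{\textit{Ingredients of the three proofs.}}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{lccc}
\toprule
 & Original & Textbook route & This paper\\
\midrule
Optimality, (strong) convexity, Cauchy--Schwarz, Young & yes & yes & yes\\
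Generalized Pythagorean theorem & yes & no & no\\
Three-point identity for the update & yes & yes & no\\
Three-point identity for the projection error & yes & yes & no\\
Separate bounds on the initial and final potential & yes & yes & no\\
A further update and projection from $\pi_T$ & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Handling the Bias.} The original proof bounds $\frac12\norm{\est_t}^2$ by $\sigma^2+L_J^2$. This can fail even in expectation: when $\sigma=0$ and $\beta=L_J$, the estimate may have norm $2L_J$. We square only the unbiased part of the estimate. This confirms the bound stated in \cite{propel}, with no additional term in $\beta$.

\section{Examples}
\label{sec:examples}

The following examples test the explicit bound \eqref{eq:full} and are not needed for its proof. In both, $\HH=\mathbb{R}$ and $R(x)=x^2/2$, so $\alpha=L_R=1$.

\medskip\noindent\textbf{Stalling.} We add a bias to a construction of Schlisselberg et al.~\cite{hidden}. Take $\Pi=[0,D]$, $\epsilon\le D$, $J(x)=(\beta+\epsilon/\eta)x$, $\est_t=\epsilon/\eta$ and $\pi_0=D$. The exact step from $D$ leads to $D-\epsilon$, so \textsc{Project} may return $D$ in every round. Then $\mathrm{Reg}_T=\epsilon D/\eta+\beta D$, which equals the sum of the projection and bias terms in \eqref{eq:full}.

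\medskip\noindent\textbf{Oscillation.} Take $\Pi=[-1,1]$, $J(x)=|x|$, $\pi_0=1$ and $\eta=2$, with exact gradients and projections. The policies alternate between $-1$ and $1$, so $\mathrm{Reg}_T=1=\eta L_J^2/(2\alpha)$ for every $T$. Hence the factor $\frac12$ in \eqref{eq:full} is optimal. Moreover, $\sigma=1/(2\sqrt T)$ satisfies \eqref{eq:errors} and makes $\eta=2$ the learning rate of Theorem~\ref{thm:main}. Any valid constant $C$ is therefore at least $2T=L_J^2/(2\alpha\sigma^2)$ here.

\section{Related Work}

\noindent\textbf{Mirror Descent.} The method is due to Nemirovsky and Yudin~\cite{nemirovsky}. Its standard analysis, by Beck and Teboulle~\cite{beck}, rests on the three-point identity of Chen and Teboulle~\cite{chen}; see \cite{orabona,bansal,chewi} for modern accounts. From that analysis we keep the use of first-order optimality and the balancing of strong convexity against Young's inequality.

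\medskip\noindent\textbf{Inexact Projections.} After \cite{propel}, the closest work is that of Choi et al.~\cite{choi} and Schlisselberg et al.~\cite{hidden}. The former measure the error in norm, as we do, and bound dynamic regret for composite objectives. The latter measure it by suboptimality in \eqref{eq:step}. For smooth regularizers they obtain tight bounds by carrying approximate optimality conditions through the standard analysis.

\medskip\noindent\textbf{Biased Gradients.} Mirror descent with biased estimates is studied in \cite{hu,fort}. Pairing a gradient error with the point reached after the step, our third observation, is a known device in Euclidean analyses \cite{schmidt,bhavsar}.

\medskip\noindent\textbf{Cycles.} Adding tangent inequalities around a cycle is the classical proof that the gradient of a convex function is cyclically monotone; see Rockafellar~\cite{rockafellar}. Barakat et al.~\cite{barakat} use sums around cycles for a regret lower bound. The step we have not seen elsewhere is to close the run through the comparator, so that both of its ends are covered by the estimate for projection errors.

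\section{Conclusion and Future Work}

The expected regret bound for \propel{} follows from three first-order inequalities summed around a cycle, in which the initial condition is one more projection error. We have not revisited the sampling estimates or the analysis of neural updates in \cite[Sections~4.2 and~4.3]{propel}. It would be interesting to know whether a cyclic argument also shortens the analysis of the non-smooth regularizers in \cite{hidden}.

\begin{thebibliography}{99}
\small

\bibitem{bansal}
Nikhil Bansal and Anupam Gupta.
Potential-function proofs for gradient methods.
\emph{Theory of Computing}, 15(4):1--32, 2019.

\bibitem{barakat}
Anas Barakat, Andreas Kontogiannis, Vasilis Pollatos, Ioannis Panageas, and Antonios Varvitsiotis.
Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback.
arXiv:2605.26373, 2026.

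\bibitem{beck}
Amir Beck and Marc Teboulle.
Mirror descent and nonlinear projected subgradient methods for convex optimization.
\emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem{bhavsar}
Nirav Bhavsar and Prashanth L.A.
Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles.
arXiv:2002.11440, 2020.

\bibitem{chen}
Gong Chen and Marc Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{chewi}
Sinho Chewi.
Lectures on optimization.
arXiv:2605.07006, 2026.

\bibitem{choi}
Woocheol Choi, Myeong-Su Lee, and Seok-Bae Yun.
Inexact online proximal mirror descent for time-varying composite optimization.
arXiv:2304.04710, 2023.

\bibitem{fort}
Gersende Fort, Anatoli Juditsky, and Jiaming Liang.
Stochastic mirror descent under dependent observations.
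arXiv:2610.41251, 2026.

\bibitem{hu}
Xiaowei Hu, Prashanth L.A., Andr\'as Gy\"orgy, and Csaba Szepesv\'ari.
(Bandit) convex optimization with biased noisy gradient oracles.
arXiv:1609.07087, 2016.

\bibitem{nemirovsky}
Arkadii Nemirovsky and David Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{orabona}
Francesco Orabona.
A modern introduction to online learning.
arXiv:1912.13213, 2019.

\bibitem{rockafellar}
R.~Tyrrell Rockafellar.
Characterization of the subdifferentials of convex functions.
\emph{Pacific Journal of Mathematics}, 17(3):497--510, 1966.

\bibitem{hidden}
Ofir Schlisselberg, Uri Sherman, Tomer Koren, and Yishay Mansour.
The hidden cost of approximation in online mirror descent.
arXiv:2511.22283, 2025.

\bibitem{schmidt}
Mark Schmidt, Nicolas Le~Roux, and Francis Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
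In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{propel}
Abhinav Verma, Hoang~M. Le, Yisong Yue, and Swarat Chaudhuri.
Imitation-projected programmatic reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1907.05431.

\end{thebibliography}

\appendix
\section{Theoretical Analysis}

\subsection{Preliminaries and Notation}

Written out, the assumptions on $R$ are that for all $x,y\in\HH$,
\[
R(y)\ge R(x)+\inner{\nabla R(x),y-x}+\tfrac\alpha2\norm{y-x}^2,
\qquad
\norm{\nabla R(x)-\nabla R(y)}\le L_R\norm{x-y}.
\]
A subgradient $v$ of $J$ at $\pi$ has norm at most $L_J$, since $\norm{v}^2\le J(\pi+v)-J(\pi)\le L_J\norm{v}$. Young's inequality is $\inner{x,y}\le\frac{\eta}{2\alpha}\norm{x}^2+\frac{\alpha}{2\eta}\norm{y}^2$.

\subsection{Expected Regret for an Arbitrary Learning Rate -- Proof of Theorem~\ref{thm:main}}
\label{app:proof}

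The following is the detailed theorem of \cite[Appendix~A.2]{propel}, with $2\alpha$ in place of $\alpha$.

\begin{thm}[Explicit regret bound]
\label{thm:full}
In the setting of Sections~\ref{sec:problem} and~\ref{sec:algorithm}, for every $\eta>0$ and $T\ge1$,
\begin{equation}
\label{eq:full}
\E[\mathrm{Reg}_T]\le\frac{L_RD^2}{\eta T}+\frac{\epsilon L_RD}{\eta}+\frac{\eta(\sigma^2+L_J^2)}{2\alpha}+\beta D.
\end{equation}
\end{thm}

\begin{proof}
The assumptions are invariant under translation, so take $\pi^*=0$. Every point of $\Pi$ then has norm at most $D$. Close the cycle by setting $p_T=0$ and $\pi_{T+1}=\pi_1$, and put $\est_T=\nabla J(\pi_T)$.

\medskip\noindent\emph{Summing around the cycle.} For $1\le t\le T$,
\begin{align}
\eta\inner{\est_t,p_t}&\le\inner{\nabla R(\pi_t)-\nabla R(p_t),p_t},\label{eq:a}\\
\tfrac\alpha2\norm{\pi_t-p_t}^2&\le R(p_t)-R(\pi_t)+\inner{\nabla R(\pi_t),\pi_t-p_t},\label{eq:b}\\
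0&\le R(\pi_{t+1})-R(p_t)+\inner{\nabla R(p_t),p_t-\pi_{t+1}}.\label{eq:c}
\end{align}
For $t<T$, inequality \eqref{eq:a} says that the objective in \eqref{eq:step} has nonnegative derivative at its minimizer $p_t$ along the segment toward $0\in\Pi$. For $t=T$ it reads $0\le0$. Inequalities \eqref{eq:b} and \eqref{eq:c} are the strong convexity and the convexity of $R$. The three right-hand sides add up to
\[
R(\pi_{t+1})-R(\pi_t)+\inner{\nabla R(\pi_t),\pi_t}-\inner{\nabla R(p_t),\pi_{t+1}}.
\]
Sum over $t$. Since $\pi_{T+1}=\pi_1$, the values of $R$ cancel, and we may shift the index in the third term:
\begin{equation}
\label{eq:cycle}
\sum_{t=1}^T\Big(\eta\inner{\est_t,p_t}+\tfrac\alpha2\norm{\pi_t-p_t}^2\Big)
\le\sum_{t=1}^T\inner{\nabla R(\pi_{t+1})-\nabla R(p_t),\pi_{t+1}}
\le L_RD\,(D+T\epsilon).
\end{equation}
The last step uses Cauchy--Schwarz and the smoothness of $R$, with $\norm{\pi_{t+1}-p_t}$ at most $\epsilon$ for $t<T$ and at most $D$ for $t=T$.

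\medskip\noindent\emph{Bounding the regret.} Let $b_t=\E[\est_t\mid\pi_t]-\nabla J(\pi_t)$ and $g_t=\est_t-b_t$. By Young's inequality and $\norm{b_t}\le\beta$,
\begin{equation}
\label{eq:young}
\begin{aligned}
\inner{g_t,\pi_t}
&=\inner{\est_t,p_t}+\inner{g_t,\pi_t-p_t}-\inner{b_t,p_t}\\
&\le\frac1\eta\Big(\eta\inner{\est_t,p_t}+\tfrac\alpha2\norm{\pi_t-p_t}^2\Big)+\frac{\eta}{2\alpha}\norm{g_t}^2+\beta D.
\end{aligned}
\end{equation}
Since $\E[g_t\mid\pi_t]=\nabla J(\pi_t)$, convexity of $J$ gives $\E\inner{g_t,\pi_t}\ge\E J(\pi_t)-J(0)$, and \eqref{eq:errors} gives $\E\norm{g_t}^2\le\sigma^2+L_J^2$. Averaging \eqref{eq:young} over $t$, inserting \eqref{eq:cycle} and taking expectations yields \eqref{eq:full}.
\end{proof}

For Theorem~\ref{thm:main}, put $s=\sqrt{1/T+\epsilon}$ and $\eta=s/\sigma$. The first two terms of \eqref{eq:full} total at most $L_RD\max\{D,1\}\,\sigma s$, and the third equals $(1+L_J^2/\sigma^2)\,\sigma s/(2\alpha)$. Hence $\E[\mathrm{Reg}_T]\le C\sigma s+D\beta$. \qed

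\end{document}
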